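# Softmax Self-Attention Needs Squared Head Dimension or Exponential Size to Match Sigmoid Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax self-attention makes tokens compete for a fixed amount of weight, and sigmoid self-attention does not. Yan, Nguyen, Akbarian, Ho and Rinaldo argued from a mixture-of-experts model that this separates polynomial from exponential sample complexity. We prove such a gap for attention itself, with both mechanisms fitted to the same data. The target is one sigmoid head on $d$-dimensional tokens, which least squares learns from polynomially many samples.

On Gaussian tokens, a standard multi-head softmax layer needs size $\exp(\Omega(1/\epsilon))$ to reach normalized mean squared error $\epsilon$, at any temperature. Our main theorem treats a full Transformer block, with arbitrary token-wise networks before attention and any Lipschitz network after it. At head dimension $m$, the size needed to approximate a target of slope $d$ uniformly, at every context length, is $d^{\Theta(1+d/\sqrt m)}$. Polynomial size is therefore possible exactly when $m=\Omega(d^2)$, whereas the sigmoid head has $m=d$. These size bounds give sample complexity lower bounds for every learner whose network grows at most polynomially with the sample.

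## 1 Introduction

Self-attention [17] averages value vectors with weights computed from query-key scores. The usual softmax weights sum to one, so each token gains weight only at the expense of the others. Ramapuram et al. [12] studied sigmoid self-attention, which weighs each token separately. A basic question is whether competition among tokens has a statistical cost.

Yan et al. [18] approached this question by writing a row of attention as a mixture of experts (MoE). They compared polynomial rates for sigmoid gating with the possibly logarithmic rates reported for softmax gating in [1]. That comparison does not settle the question, for three reasons:

- Each gate is fitted to its own ground truth, so the two learners solve different problems.
- The experts have free parameters, whereas attention shares parameters across tokens.
- The logarithmic rate is suggested rather than established.

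They also leave multi-head attention open.

**Contributions.** We fit both mechanisms to one target: the soft fraction of context tokens that have positive inner product with the query. Table 1 summarizes the outcome.

*1. An exponential gap in the accuracy.* On independent Gaussian tokens, a standard multi-head softmax layer of size $\Lambda$ has normalized mean squared error at least of order $1/\log(\Lambda T)$, where $T$ is the context length (Theorem 1). This gives a logarithmic rate of the kind anticipated in [18].

*2. The price of competition in a Transformer block.* We determine, up to constants in the exponent, the least size of a softmax block that approximates the target uniformly (Theorem 2). The block must grow polynomially with the context, have head dimension of order $d^2$, or have superpolynomial size. With a linear readout and fewer heads than tokens, an exponential bound holds already on contexts of polynomial length (Theorem 3).

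| Error and softmax model | Parameters | Sigmoid: samples sufficient | Softmax: samples necessary |
|---|---|---|---|
| Mean square $\epsilon$, standard layer | $T=\beta=\lceil1/\epsilon\rceil$ | $\mathrm{poly}(d/\epsilon)$ | $\exp(\Omega(1/\epsilon))/d$ |
| Uniform $0.49$, block | $\beta=d,\ T\ge d^{d/\sqrt m}$ | $\mathrm{poly}(d)$ | $d^{\Omega(d/\sqrt m)-O(1)}$ |
| Uniform $0.49/T$, layer with fewer than $T$ heads | $\beta=d,\ T=\mathrm{poly}(d)$ | $\mathrm{poly}(d)$ | $d^{\Omega(d/\sqrt m)-O(1)}$ |

*Table 1. Sample complexity for the polynomially bounded learners of Section 3. Here $\beta$ is the slope of the target. Training tokens are independent in rows 1 and 3. In row 2, each training context has $\mathrm{poly}(d)$ distinct tokens.*

The reason for the square is as follows. A sigmoid gate can place a threshold anywhere among the scores. A softmax head sees a token through $e^{-S}$, where $S\ge0$ is the gap between its score and the best score. To isolate the tokens with $x^\top y\approx t$, the head can use $S=\lambda(x^\top y-t)^2$, which has rank of order $d^2$. We show that no nonnegative gap of much smaller rank can do the same job.

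## 2 Background: Sigmoid and Softmax Self-Attention

We study one output coordinate at one position. The input is $X=(x,y_1,\dots,y_T)$, where $x\in\mathbb R^d$ is the query token and $y_j\in\mathbb R^d$ are the context tokens.

**Sigmoid self-attention.** A sigmoid head with parameter $\theta=(B,a,a_0)$ computes
$$f_\theta(X)=\frac1T\sum_{j=1}^T\sigma(x^\top By_j)\,(a^\top y_j+a_0),\qquad \sigma(s)=\frac1{1+e^{-s}}.$$
The factor $1/T$ rescales the value matrix. We omit the diagonal term, which depends only on $x$.

**Softmax self-attention.** Head $h\in[H]$ has a query map $q_h$ and key maps $k_{hj}$, all from $\mathbb R^d$ to $\mathbb R^m$. We call $m$ the *head dimension*. The head also has vector-valued maps $v_{hj}$ of any dimension. All these maps are arbitrary measurable functions. With $s_{hj}=\langle q_h(x),k_{hj}(y_j)\rangle$, the head outputs
$$A_h(X)=\frac{e^{s_{h0}(x)}v_{h0}(x)+\sum_{j=1}^Te^{s_{hj}}v_{hj}(y_j)}{e^{s_{h0}(x)}+\sum_{j=1}^Te^{s_{hj}}}.$$
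Slot $0$ has an arbitrary score $s_{h0}(x)\in[-\infty,\infty)$. It represents the query's own token or an attention sink. In the language of [18], $A_h$ is a softmax-gated MoE with experts $v_{hj}$.

**Definition 1 (Softmax models).**

- A *block* is a function $f(X)=F(x,A_1(X),\dots,A_H(X))$.
- A *layer* is a block with $F(x,A)=r(x)+\sum_h\langle o_h(x),A_h\rangle$.
- A *standard layer* is a layer whose maps $k_{hj}$ and $v_{hj}$, for $j\ge1$, are affine and independent of $j$.

**Definition 2 (Size).** A block has *size at most* $\Lambda\ge2$ if $H\le\Lambda$ and the following hold for all tokens of norm at most $2\sqrt d$. The vectors $q_h,k_{hj},v_{hj}$ have norm at most $\Lambda$, and
$$|F(x,A)-F(x,A')|\le\Lambda\sum_h\|A_h-A_h'\|.$$

**Examples.** Ordinary multi-head attention without positional encodings is a standard layer. Layers also allow token-wise networks, query-key normalization, positional encodings and query-dependent output gates. Blocks further allow a feed-forward network after attention.

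## 3 Problem Setup

We observe independent pairs $(X_i,Z_i)$, $i\in[n]$, with $Z_i=f_*(X_i)+\xi_i$. The noise $\xi_i$ is centered Gaussian, independent of $X_i$, and has variance at most one. The target is
$$f_*(X)=\frac1T\sum_{j=1}^T\sigma(\beta\,x^\top y_j),\qquad\beta\ge1.$$
This is the sigmoid head with $\theta_*=(\beta I,0,1)$. We consider two regimes.

*(i) Mean-square regime.* All tokens are independent $\mathcal N(0,I_d)$, and the error is $\mathcal R_2(f)=T\,\mathbb E(f-f_*)^2$. The factor $T$ normalizes the target, whose variance is at most $1/(4T)$.

*(ii) Uniform regime.* Tokens lie in $\mathcal C=[-1,1]^d$, and the error is $\mathcal R_\infty(f)=\sup_{X\in\mathcal C^{T+1}}|f(X)-f_*(X)|$. A training input consists of a uniform query and $K$ independent uniform tokens, each repeated $T/K$ times. Here $K$ is any divisor of $T$, and $K=T$ gives independent tokens.

**Notation.** The letters $c,C$ denote positive universal constants that may change between lines. A subscript records any further dependence. Vectors carry the Euclidean norm and matrices the Frobenius norm.

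**Least squares estimation.** Let $\widehat\theta_n$ minimize $\sum_i(Z_i-f_\theta(X_i))^2$ over $\|\theta\|\le R$, where $R\ge\beta\sqrt d+1$.

**Proposition 1.** *In the mean-square and uniform regimes, respectively,*
$$\mathbb E\,\mathcal R_2(f_{\widehat\theta_n})\le\frac{CTR^3d^4}{\sqrt n},\qquad \mathbb E\,\mathcal R_\infty(f_{\widehat\theta_n})^2\le\frac{CK\beta^3R^3d^{10}}{\sqrt n}.$$

Appendix B.1 gives the proof. We need only that these bounds are polynomial, and have not optimized them.

**From size to sample complexity.** Call a softmax learner *polynomially bounded* if, for a constant $\gamma$, its output on $n$ samples has size at most $(nd)^\gamma$. Consider networks of fixed depth and polynomial width with Lipschitz activations. For these, the definition covers least squares over a parameter ball of polynomial radius. It also covers any optimizer that starts in such a ball and takes polynomially many steps of bounded length.

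If a given accuracy requires size $\Lambda$, then such a learner needs
$$n\ge\Lambda^{1/\gamma}/d\tag{1}$$
samples, whatever the training distribution. Parkinson et al. [10] similarly derive sample complexity separations from norm separations. Some restriction on the learner is unavoidable, since an unrestricted learner could fit a sigmoid head and then rewrite it as a huge softmax block.

## 4 Sample Complexity of Softmax Self-Attention

### 4.1 Mean-Square Regime

**Theorem 1.** *Let $\min\{T,\beta\sqrt d\}\ge1/\epsilon$. If a standard layer $f$ of size at most $\Lambda$ has $\mathcal R_2(f)\le\epsilon$, then*
$$\Lambda\ge T^{-1}\exp(c/\epsilon).$$

The proof, in Appendix B.2, uses no bound on the queries, the keys or the head dimension. Given the other tokens, the softmax weight of a token is a sigmoid whose threshold is set by its strongest competitor. That threshold lies outside the bulk of the scores. Inside the bulk the weight is analytic, uniformly in the temperature, so it cannot resolve a sharp step.

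**Comparison in the mean-square regime.** Take $T=\beta=\lceil1/\epsilon\rceil$. By Proposition 1, sigmoid attention needs $\mathrm{poly}(d/\epsilon)$ samples. By (1), a polynomially bounded learner of standard softmax layers needs $\exp(\Omega(1/\epsilon))/d$ samples.

### 4.2 Uniform Regime

#### 4.2.1 Transformer Blocks

Nonlinear keys can move tokens from the bulk of the scores to the top, so the preceding argument fails for general blocks. Let $\Lambda^*(d,m,T,\beta,\epsilon)$ be the infimum of the sizes of blocks with head dimension $m$ and $\mathcal R_\infty\le\epsilon$.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$. There is $\beta_\epsilon$ such that, for all $d,m,T\ge1$ and $\beta\ge\beta_\epsilon$,*
$$\Lambda^*\ge c_\epsilon\min\Big\{T^{1/8},\ (d\beta)^{-1}\beta^{\,cd/\sqrt m}\Big\}.\tag{2}$$
*If $m\ge4$, then also*
$$\Lambda^*\le(d\beta/\epsilon)^C\min\Big\{T,\ (d\beta/\epsilon)^{Cd/\sqrt m}\Big\}.\tag{3}$$
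*In particular, for $\beta=d$ sufficiently large and $m\ge4$,*
$$\sup_T\Lambda^*=d^{\,\Theta(1+d/\sqrt m)}.$$

Appendix B.4 contains the proof. We make three remarks.

*(i) Head dimension.* For $\beta=d$, size polynomial in $d$ is attainable at all context lengths if and only if $m=\Omega(d^2)$. At the sigmoid head's own dimension $m=d$, the required size is $\exp(\Theta(\sqrt d\log d))$. This is not an information bottleneck, because keys and values may contain the entire token.

*(ii) Accuracy.* The constant $1/2$ has error below $1/2$. A block much smaller than (2) therefore improves on a constant by only a vanishing amount.

*(iii) The uniform error is essential.* On independent tokens, a block can copy $O(\epsilon^{-2})$ tokens and estimate the target by sampling.

The main tool is a correlation bound. For independent random elements $x,y$, call $S(x,y)$ a *kernel of rank at most $m$* if it is an inner product of bounded measurable $\mathbb R^m$-valued functions of $x$ and of $y$. For bounded $g$, put
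$$\|g\|_{\rm op}=\sup\big\{|\mathbb E[g(x,y)a(x)b(y)]|:\ \|a\|_{L^2},\|b\|_{L^2}\le1\big\}.$$

**Proposition 2.** *Let $S\ge0$ have rank at most $m$. If $|g|\le1$ and $\|g\|_{\rm op}\le\Delta$, where $0<\Delta\le1$, then*
$$|\mathbb E[g\,e^{-S}]|\le(1+2\|S\|_{L^2})\,\Delta^{1/(750\sqrt m)}.$$

A covering argument would give $m$ in place of $\sqrt m$, and hence no separation at $m=d$. The improvement comes from $S\ge0$, which is what competition supplies. See Appendix B.3.

#### 4.2.2 Layers on Short Contexts

For layers, the exponential bound holds at every context length once we ask for accuracy on the scale of one token.

**Theorem 3.** *Fix $\epsilon\in(0,1/2)$ and let $\beta\ge\beta_\epsilon$. If a layer with $H<T$ heads, head dimension $m$ and size at most $\Lambda$ has $\mathcal R_\infty\le\epsilon/T$, then*
$$\Lambda\ge c_\epsilon(d\beta T)^{-1}\beta^{\,cd/\sqrt m}.$$

This is proved in Appendix B.5. The condition $H<T$ is sharp. Take $T$ heads of dimension $d+1$. Let head $j$ give score $\beta x^\top y_j$ to position $j$, score $0$ to slot $0$, and score $-\lambda$ to every other position. With value $1$ at position $j$ and $0$ elsewhere, it outputs $\sigma(\beta x^\top y_j)$ up to $Te^{-\lambda}$.

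**Comparison in the uniform regime.** Take $\beta=d$ and $K=\mathrm{poly}(d)$. Proposition 1, Theorems 2 and 3, and (1) give the last two rows of Table 1. At equal head dimension, the gap is $\mathrm{poly}(d)$ against $\exp(\Omega(\sqrt d\log d))$ samples.

## 5 Conclusion

Competition among tokens can make a task exponentially more expensive, even with many heads, attention sinks and arbitrary token-wise networks. Squaring the head dimension removes the cost in size, and nothing of smaller order does.

These results have limits. They concern one block and one family of targets, so they do not say that sigmoid attention is better on every task. The sample bounds apply to polynomially bounded learners, and the constants are far from optimal. A second non-causal layer can broadcast a single query and so evade Theorem 2. We do not know whether depth helps when all rows of sigmoid attention must be computed at once.

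---

# Supplement

Appendix A discusses earlier work, and Appendix B proves the results of Sections 3 and 4.

## A Related Works

Convergence rates for sigmoid and softmax gating are studied in [1, 8, 18], and minimax rates for multi-head interactions in [20]. Those works estimate a model within its own class. None of our proofs uses their results.

The closest attention lower bounds are due to Amsel, Yehudai and Bruna [2]. They show that heads with linear keys of rank below $d$ cannot efficiently replace one full-rank head. Their bounds hold on average and for two tokens, but they rely on the keys discarding information. Theorem 2 extends to head dimension $o(d^2)$, nonlinear keys and nonlinear readouts. Testing against an oscillating function of an inner product is an idea we take from [2, 19].

Other one-layer lower bounds appear in [5, 11, 15]. Ran-Milo [13] shows that softmax normalization can force attention sinks, which our models allow. Opazo [9] separates softmax attention from nonnegative kernel attention.

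The square root in Proposition 2 descends from Lovett's bound for the log-rank problem [7] and Rothvoss's proof of it [14]. Hunter, Milojević, Sudakov and Tomon [6] extended that bound to nonnegative integer matrices. For rank $m$ and average entry at most $t\ge1$, they find a constant submatrix of relative size $2^{-O(t\sqrt m)}$. Our application needs a decomposition of the whole kernel $e^{-S}$, with an exponent only logarithmic in the scale of $S$. We obtain it by iterating the positive Gaussian features of Choromanski et al. [3] and whitening after each step, in the spirit of stochastic localization [4].

## B Proofs of the Results in Sections 3 and 4

### B.1 Proof of Proposition 1

**Step 1 - Prediction error.** Put $W=T^{-1}\sum_j(1+\|x\|)(1+\|y_j\|)^2$. In both regimes, Minkowski's inequality gives $\|W\|_{L^4}\le Cd^{3/2}$. On the parameter ball,
$$|f_\theta|\le RW,\qquad|f_\theta-f_{\theta'}|\le2RW\|\theta-\theta'\|.$$
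Hence the loss $\ell_\theta=(Z-f_\theta)^2$ is $M$-Lipschitz in $\theta$, for a random $M$ with $\|M\|_{L^2}\le CR^2d^3$.

For such a class, indexed by a ball of radius $R$ in $\mathbb R^p$, the bracketing maximal inequality [16, Theorems 2.7.11 and 2.14.2] gives
$$\mathbb E\sup_\theta|(\mathbb P_n-\mathbb P)(\ell_\theta-\ell_{\theta_*})|\le CR\|M\|_{L^2}\sqrt{p/n}.$$
Here $p\le3d^2$, so
$$\mathbb E\|f_{\widehat\theta_n}-f_*\|_{L^2}^2\le CR^3d^4/\sqrt n.\tag{4}$$
This proves the first claim.

**Step 2 - Uniform error.** Let $x,y$ be independent and uniform on $\mathcal C$. Set
$$\psi(x,y)=\sigma(x^\top By)(a^\top y+a_0)-\sigma(\beta x^\top y),\qquad\eta=\|\psi\|_{L^2}.$$
Given $x$, the difference $f_\theta-f_*$ is an average of $K$ independent copies of $\psi$. Thus $\eta^2\le K\|f_\theta-f_*\|_{L^2}^2$.

The part of $\psi$ that is even in $x$ equals $(a^\top y+a_0-1)/2$. It follows that
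$$\|a\|^2/3+(a_0-1)^2\le4\eta^2,\qquad\|\sigma(x^\top By)-\sigma(\beta x^\top y)\|_{L^2}\le3\eta.$$

Write $E=B-\beta I$. The slab $\mathcal K_x=\{y\in\mathcal C:|\beta x^\top y|\le1\}$ has probability at least $1/(\beta d)$, because $x^\top y$ has an even unimodal density on $[-d,d]$. It is a symmetric convex body containing the ball of radius $1/(\beta\sqrt d)$.

Let $\ell$ be a linear form with maximum $M$ on a symmetric convex body in $\mathbb R^d$. The central section is the largest, and the body contains the double cone over it. So $\mathbb P(|\ell|\le t)\le dt/M$ under the uniform law, and $\mathbb E\ell^2\ge M^2/(8d^2)$. Applying this to $y\mapsto x^\top Ey$ and averaging over $x$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal K_x}(y)(x^\top Ey)^2\big]\ge\frac{\|E\|^2}{24\beta^3d^4}.$$

For $|s|\le1$ we have $|\sigma(s+t)-\sigma(s)|\ge\min\{|t|,1\}/10$. Also $|x^\top Ey|\le d\|E\|$. Together these give $\min\{d\|E\|,1\}\le C\beta^{3/2}d^3\eta$. Therefore
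$$\mathcal R_\infty(f_\theta)\le\sup|\psi|\le\min\{d\|E\|,1\}+C\sqrt d\,\eta\le C\beta^{3/2}d^3\eta.$$
Combining this with (4) finishes the proof. ∎

### B.2 Proof of Theorem 1

Let $N=\lceil C_1\log(\Lambda T)\rceil$ with $C_1$ large. We show that, for a large constant $C_2$,
$$\min\{T,\beta\sqrt d\}\ge C_2N\quad\Longrightarrow\quad\mathcal R_2(f)\ge\frac1{C_2N}.\tag{5}$$
Under the hypotheses of the theorem, (5) forces $C_2N\ge1/\epsilon$, which is the claim.

Fix $x$ with $\sqrt d/2\le\|x\|\le2\sqrt d$. This event has probability at least $c$. Put $e=x/\|x\|$, $t_j=e^\top y_j$ and $I=[-1/8,1/8]$.

**Step 1 - Smoothness below the threshold.** Let $\lambda>0$, $\vartheta\ge1$, $\tau\ge0$ and $\rho^2+\tau^2=1$. For a standard normal $\zeta$, define
$$F_i(t)=\mathbb E\big[\zeta^i\sigma(\lambda(\rho t+\tau\zeta-\vartheta))\big],\qquad i=0,1.$$
We claim that $F_i$ is within $Ce^{-N/32}$ on $I$ of a polynomial of degree at most $N$. By Cauchy's estimate, a function that is holomorphic and bounded by $M$ on $|t|\le1/4$ is within $M2^{-N}$ on $I$ of its Taylor polynomial.

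Suppose first that $\tau\ge N^{-1/2}$. With $\phi$ the normal density,
$$F_i(t)=\int\sigma(\lambda(s-\vartheta))\Big(\frac{s-\rho t}\tau\Big)^i\phi\Big(\frac{s-\rho t}\tau\Big)\frac{ds}\tau.$$
This function is entire. Since $|\phi(z)|=\phi(\operatorname{Re}z)e^{(\operatorname{Im}z)^2/2}$, it is bounded by $(1+\sqrt N)e^{N/32}$ on the disk. The claim follows in this case.

Suppose next that $\tau<N^{-1/2}$. Discarding the event $\tau\zeta>1/4$ changes $F_i$ by at most $e^{-N/32}$ on the real line. Off that event, for complex $|t|\le1/4$, the number $z=\lambda(\rho t+\tau\zeta-\vartheta)$ satisfies
$$\operatorname{Re}z\le-\lambda/2,\qquad|\operatorname{Im}z|\le\lambda/4.$$
If $\lambda\le2\pi$ then $\operatorname{Re}e^{-z}\ge0$, and otherwise $|e^{-z}|\ge e^\pi$. In both cases $|\sigma(z)|\le1$. The truncated expectation is thus holomorphic and bounded by one, which proves the claim.

**Step 2 - The effect of one token.** Consider one head, paired with its vector $o_h(x)$. After a common shift, its scores at positions $j\ge1$ are $u^\top y_j$. Its scalar values are $V(y_j)=\alpha_0+\alpha^\top y_j$, with $|\alpha_0|,\|\alpha\|\le\Lambda^2$.

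Let $\bar V$ be its output with token $1$ removed. This is a convex combination of the other values, so $\|\bar V\|_{L^2}\le C\Lambda^2\sqrt T$. The full output is $\bar V+p\,(V(y_1)-\bar V)$, where $p$ is the weight of token $1$.

If $u=0$, the conditional mean of the output given $t_1$ is affine in $t_1$. Otherwise write $u=\lambda(\rho e+\tau e')$, with $\lambda=\|u\|$ and a unit vector $e'\perp e$. When $\tau=0$, take $e'=0$ instead. Then $p=\sigma(u^\top y_1-\lambda\vartheta)$, where $\lambda\vartheta$ is the log-sum-exp of the other scores. In particular,
$$\vartheta\ge\max_{j\ge2}u^\top y_j/\lambda,\qquad\mathbb P(\vartheta<1)\le0.85^{\,T-1}.$$

Given $t_1=t$ and $y_2,\dots,y_T$, the mean output is
$$\bar V+(\alpha_0-\bar V+t\,\alpha^\top e)F_0(t)+(\alpha^\top e')F_1(t).$$
On $\{\vartheta\ge1\}$, replace $F_0$ and $F_1$ by the polynomials of Step 1. On $\{\vartheta<1\}$, replace the whole expression by zero and use Cauchy-Schwarz. Now average over $y_2,\dots,y_T$ and sum over heads.

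Since $T\ge N$, the function $\psi(t)=T\,\mathbb E[f\mid x,t_1=t]$ is within
$$C\Lambda^3T^{3/2}e^{-N/32}\le e^{-N/64}$$
on $I$ of a polynomial of degree at most $N+1$.

**Step 3 - Distance from a step.** Given $x$, the centered conditional means of $f-f_*$ given the independent variables $t_j$ are orthogonal projections onto mutually orthogonal subspaces. By exchangeability,
$$T\,\mathbb E[(f-f_*)^2\mid x]\ge\operatorname{Var}\big(\psi(t_1)-\sigma(\beta\|x\|t_1)\big).\tag{6}$$

For odd $i$, the $i$-th normalized Legendre coefficient of $\mathbf 1_{t>0}$ on $[-1,1]$ is
$$\frac{P_{i-1}(0)-P_{i+1}(0)}{\sqrt{2(2i+1)}},\qquad\text{where }P_{2l}(0)=(-1)^l4^{-l}\binom{2l}l.$$
Its magnitude is at least $c/i$. So $\mathbf 1_{t>0}$ has $L^2(I)$-distance at least $c/\sqrt N$ from every polynomial of degree at most $N+1$. Its distance from $\sigma(\beta\|x\|t)$ is at most $(\beta\|x\|)^{-1/2}$.

The normal density exceeds $1/3$ on $I$. For $C_1$ and $C_2$ large, the right side of (6) is therefore at least $c/N$. Averaging over $x$ proves (5). ∎

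### B.3 Proof of Proposition 2

For bounded nonnegative functions $a(x),b(y)$ and $t\ge0$, define
$$J(a,b,t)=\mathbb E[g\,ab\,e^{-tS}],\qquad\Phi(a,b)=\sqrt{\mathbb E[ab]\,\mathbb E[abS^2]}.$$
We prove by induction on $N\ge0$ that, for all such $a,b,t$,
$$|J(a,b,t)|\le2^{-N}t\,\Phi(a,b)+e^{257N\sqrt m}\Delta\,\|a\|_{L^2}\|b\|_{L^2}.\tag{7}$$
For $N=0$, this follows from $|e^{-tS}-1|\le tS$ and Cauchy-Schwarz. That case also gives (7) for every $N$ when $t\Phi=0$. Assume now that (7) holds for $N$, and that $t\Phi(a,b)>0$.

**Step 1 - Whitening.** Let $\mathbb E'$ and $\mathbb P'$ refer to the product law with density $ab/\mathbb E[ab]$. Put
$$s=(\mathbb E'S^2)^{1/2},\qquad\tau=\min\{t,4/s\}.$$
Then $\Phi(a,b)=s\,\mathbb E[ab]$. Write $S=\langle q(x),k(y)\rangle$ and $\Sigma=\mathbb E'qq^\top$. Define
$$u(x)=2m^{-1/4}\Sigma^{-1/2}q(x),\qquad v(y)=\tfrac12\tau m^{1/4}\Sigma^{1/2}k(y),$$
using the pseudoinverse if necessary. Then $\langle u,v\rangle=\tau S$ holds $\mathbb P'$-almost surely. Moreover,
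$$\mathbb E'\|u\|^2\le4\sqrt m,\qquad\mathbb E'\|v\|^2=\tfrac14\tau^2s^2\sqrt m\le4\sqrt m.$$

Let $U=\{\|u\|^2\le256\sqrt m\}$ and $V=\{\|v\|^2\le256\sqrt m\}$. Each complement has $\mathbb P'$-probability at most $1/64$. Decompose
$$ab=(a\mathbf 1_{U^c})\,b+(a\mathbf 1_U)(b\mathbf 1_{V^c})+(a\mathbf 1_U)(b\mathbf 1_V).\tag{8}$$
Each of the first two pieces has potential $\Phi$ at most $\Phi(a,b)/8$.

**Step 2 - Gaussian tilting.** For $\zeta\sim\mathcal N(0,I_m)$, set
$$a_\zeta=a\mathbf 1_Ue^{\langle\zeta,u\rangle-\|u\|^2/2},\qquad b_\zeta=b\mathbf 1_Ve^{-\langle\zeta,v\rangle-\|v\|^2/2}.$$
These are bounded for each $\zeta$, and almost surely $\mathbb E_\zeta[a_\zeta b_\zeta]=ab\mathbf 1_U\mathbf 1_Ve^{-\tau S}$. Hence the third piece of (8) contributes $\mathbb E_\zeta J(a_\zeta,b_\zeta,t-\tau)$.

Since $\mathbb E_\zeta a_\zeta^2=a^2\mathbf 1_Ue^{\|u\|^2}$, and likewise for $b_\zeta$,
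$$\mathbb E_\zeta\|a_\zeta\|_{L^2}\|b_\zeta\|_{L^2}\le e^{256\sqrt m}\|a\|_{L^2}\|b\|_{L^2}.$$

Suppose that $\tau<t$, so that $\tau=4/s$. Nonnegativity of $S$ gives $e^{-\tau S}\le1$ and $S^2e^{-\tau S}\le\tau^{-2}$. By Cauchy-Schwarz,
$$\mathbb E_\zeta\Phi(a_\zeta,b_\zeta)\le\sqrt{\mathbb E[abe^{-\tau S}]\,\mathbb E[abS^2e^{-\tau S}]}\le\frac{\mathbb E[ab]}\tau=\frac{\Phi(a,b)}4.$$
Thus $(t-\tau)\,\mathbb E_\zeta\Phi(a_\zeta,b_\zeta)\le t\Phi(a,b)/4$. This also holds trivially when $\tau=t$.

**Step 3 - Conclusion.** Apply the induction hypothesis to the first two pieces of (8) and to each triple $(a_\zeta,b_\zeta,t-\tau)$. The potential term is multiplied by at most $\frac18+\frac18+\frac14=\frac12$. The norm term is multiplied by at most $2+e^{256\sqrt m}\le e^{257\sqrt m}$. This proves (7) for $N+1$.

Finally, take $a=b=t=1$ and $N=\lfloor\log(1/\Delta)/(514\sqrt m)\rfloor$. The right side of (7) is at most $2\|S\|_{L^2}\Delta^{1/(750\sqrt m)}+\Delta^{1/2}$. ∎

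### B.4 Proof of Theorem 2

We first construct two token laws that the sigmoid gate separates and softmax kernels do not. Let $x,y$ be independent and uniform on $\mathcal C$. Put
$$\mathcal X_0=\{x\in\mathcal C:\|x\|_\infty\ge1/2\},\qquad\delta=\beta^{-d/(5000\sqrt m)}.$$
Note that $\mathbb P(\mathcal X_0)\ge1/2$.

**Lemma 1.** *Let $\eta\in(0,1/4]$, and let $\beta$ be sufficiently large in terms of $\eta$. There are probability laws $\pi_x^\pm$ on $\mathcal C$, for $x\in\mathcal X_0$, such that $\mathsf D_x[\psi]=\int\psi\,d\pi_x^+-\int\psi\,d\pi_x^-$ has the following properties.*

*(a) $\mathsf D_x[\sigma(\beta x^\top\cdot)]\ge1-2\eta$.*

*(b) For every kernel $S\ge0$ of rank at most $m+1$, and every vector function $w(y)$ with $\|w\|\le2$,*
$$\mathbb E_x\Big[\mathbf 1_{\mathcal X_0}\big\|\mathsf D_x[e^{-S(x,\cdot)}w]\big\|\Big]\le C_\eta\,d\beta\,(1+\sup S)\,\delta.$$

*Proof.* **Step 1 - A test function without low frequencies.** We construct an odd Schwartz function $\Gamma$, depending only on $\eta$, such that
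$$\int|\Gamma|=2,\qquad\int\Gamma\sigma\ge1-\eta,\qquad\widehat\Gamma=0\text{ on some }[-\omega_0,\omega_0],\ \omega_0>0.$$
Start from $\Gamma_0=\mathbf 1_{[L,L+1]}-\mathbf 1_{[-L-1,-L]}$, for which $\int\Gamma_0\sigma\to1$ as $L\to\infty$. Let $\varphi$ be a real even Schwartz function with $\widehat\varphi=1$ near zero, and put $\varphi_a=a^{-1}\varphi(\cdot/a)$.

The Fourier transform of $\Gamma_0*(\varphi_a-\varphi_{1/a})$ vanishes near zero. Because $\int\Gamma_0=0$, this function tends to $\Gamma_0$ in $L^1$ as $a\to0$. Take $L$ large and $a$ small, and normalize.

Set $g(x,y)=\Gamma(\beta x^\top y)$. By Plancherel's theorem, the kernel $e^{i\omega st}$ on the uniform interval $[-1,1]$ has operator norm at most $(\pi/(2|\omega|))^{1/2}$. Tensorization and Fourier inversion give, for large $\beta$,
$$\sup|g|\le C_\eta,\qquad\|g\|_{\rm op}\le C_\eta\Big(\frac\pi{2\beta\omega_0}\Big)^{d/2}\le C_\eta\beta^{-d/4}.\tag{9}$$

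**Step 2 - The two laws.** For $x\in\mathcal X_0$, the density $p$ of $x^\top y$ is even and log-concave, with $1/(2d)\le p(0)\le1$. We claim that
$$1-4|s|\le p(s)/p(0)\le1.\tag{10}$$
Only the lower bound for $0<s<1/4$ needs proof. Here $p(s)>0$, so write $p(s)=p(0)e^{-a}$, and assume $a>0$. Log-concavity gives $p(s')\le p(0)e^{-as'/s}$ for $s'\ge s$. Hence $1/2\le s+s/a$, which yields $a\le4s$.

Since $\Gamma$ is odd, the positive and negative parts of $g(x,\cdot)$ have the same mean $\varrho_x$. Let $\pi_x^\pm$ have density $g_\pm(x,\cdot)/\varrho_x$ with respect to the uniform law. By (10),
$$1-\frac{C_\eta}\beta\le\frac{\beta\varrho_x}{p(0)}\le1,\qquad\frac\beta{p(0)}\,\mathbb E_y[g\,\sigma(\beta x^\top y)]\ge1-\eta-\frac{C_\eta}\beta.$$
We have $\mathsf D_x[\psi]=\mathbb E_y[g\psi]/\varrho_x$. For large $\beta$, these bounds prove (a) and give $\varrho_x\ge1/(4d\beta)$.

**Step 3 - Softmax kernels.** Let $o(x)$ be the unit vector in the direction of $\mathbb E_y[ge^{-S}w]$, or zero if that vector vanishes. Put $\tilde g=g\langle o(x),w(y)\rangle$. For any $a,b$,
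$$|\mathbb E[\tilde gab]|\le\|g\|_{\rm op}\sum_i\|ao_i\|_{L^2}\|bw_i\|_{L^2}\le2\|g\|_{\rm op}\|a\|_{L^2}\|b\|_{L^2}.$$
So $\tilde g$ also satisfies (9), with a larger $C_\eta$. Apply Proposition 2 to $\tilde g/C_\eta$, using $4\cdot750\sqrt{m+1}\le5000\sqrt m$. This gives
$$\mathbb E_x\|\mathbb E_y[ge^{-S}w]\|=\mathbb E[\tilde ge^{-S}]\le C_\eta(1+\sup S)\delta.$$
The lower bound on $\varrho_x$ now gives (b). ∎

*Proof of the lower bound (2).* Let $f$ be a block of size at most $\Lambda$ with $\mathcal R_\infty(f)\le\epsilon$. Set $\eta=(1-2\epsilon)/4$. We may assume $T\ge2\Lambda/\eta$, since otherwise (2) is immediate.

**Step 1 - Choice of the query.** Define
$$M_{hj}(x)=\sup_{y\in\mathcal C}\langle q_h(x),k_{hj}(y)\rangle,\qquad S_{hj}(x,y)=M_{hj}(x)-\langle q_h(x),k_{hj}(y)\rangle.$$
The function $M_{hj}$ is measurable, being a continuous function of $q_h(x)$. The kernel $S_{hj}$ has rank at most $m+1$ and takes values in $[0,2\Lambda^2]$.

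Put $w_{hj}=(1,v_{hj}/\Lambda)$ and, for integers $i\ge1$,
$$\kappa_{hj}^{(i)}(x)=\big\|\mathsf D_x[e^{-iS_{hj}(x,\cdot)}w_{hj}]\big\|.$$
Lemma 1(b) gives
$$\mathbb E\big[\kappa_{hj}^{(i)}\mid\mathcal X_0\big]\le C_\eta\,i\,d\beta\Lambda^2\delta.\tag{11}$$
We can therefore fix $x\in\mathcal X_0$ with $\sum_{h,j}\kappa^{(1)}_{hj}(x)\le C_\eta Td\beta\Lambda^3\delta$.

**Step 2 - Planting competitors.** Let $n_0=\lfloor\eta T/H\rfloor\ge\eta T/(2\Lambda)$. For $h=1,\dots,H$ in turn, choose the $n_0$ unassigned positions with the largest values of $M_{hj}(x)$. Fill each with a token whose score in head $h$ is at least $M_{hj}(x)-\log2$.

The set $J$ of remaining positions has $|J|\ge(1-\eta)T$. Put $M_h=\max_{j\in J}M_{hj}(x)$ and
$$U_h=\sum_{j=0}^Te^{s_{hj}-M_h}w_{hj}=(D_h,\ D_hA_h/\Lambda).$$
The competitors ensure that $D_h\ge n_0/2$, whatever tokens occupy $J$.

For two ways of filling $J$, we have
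$$D_h(A_h-A_h')=(D_hA_h-D_h'A_h')+(D_h'-D_h)A_h'.$$
Since $\|A_h'\|\le\Lambda$, it follows that
$$\|A_h-A_h'\|\le\frac{4\Lambda}{n_0}\|U_h-U_h'\|.\tag{12}$$

**Step 3 - Two contexts that the block confuses.** Form independent inputs $X^+$ and $X^-$ by filling $J$ with independent draws from $\pi_x^+$ and $\pi_x^-$, respectively. Lemma 1(a) gives
$$\mathbb E[f_*(X^+)-f_*(X^-)]\ge(1-\eta)(1-2\eta)\ge1-3\eta.$$
Consequently $\mathbb E|f(X^+)-f(X^-)|\ge1-3\eta-2\epsilon=\eta$.

For $j\in J$, the $j$-th term of $U_h$ is $e^{-S_{hj}}w_{hj}$ times a constant in $(0,1]$. These terms are independent and have norm at most $\sqrt2$. Separating means from fluctuations gives
$$\mathbb E\|U_h^+-U_h^-\|\le\sum_j\kappa_{hj}^{(1)}(x)+2\sqrt T.$$
By (12) and the Lipschitz bound on $F$,
$$\eta\le C_\eta\big(d\beta\Lambda^6\delta+\Lambda^4T^{-1/2}\big).$$
One of the two terms is at least $c_\eta$, which proves (2). ∎

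*Proof of the upper bound (3).* We give one construction for each term of the minimum. All token maps are set to zero outside $\mathcal C$.

**Construction 1 - Copying.** Use $T$ heads without slot $0$, with $q_h=1$, $k_{hj}=\lambda\mathbf 1_{j=h}$ and $v_{hj}(y)=y$. Then $\|A_h-y_h\|\le2\sqrt d\,Te^{-\lambda}$. Take $F=T^{-1}\sum_h\sigma(\beta x^\top A_h)$ and $\lambda=\log(d\beta T/\epsilon)$. The error is at most $\epsilon$, and the size is at most $T(d\beta/\epsilon)^C$.

**Construction 2 - Packing and squaring.** Let $L=\lceil d\beta/\epsilon\rceil$. Round $Lx$ and $Ly$ to nearest integer vectors $\tilde x$ and $\tilde y$. Replacing $x^\top y$ by $\tilde x^\top\tilde y/L^2$ changes the gate by at most $\epsilon/4$.

Put
$$r=\lfloor\sqrt m\rfloor-1,\qquad b=\lceil d/r\rceil\le1+3d/\sqrt m,\qquad P=2dL^2+1.$$
After padding with zeros, index the coordinates by $i\in[r]$ and $0\le t<b$. Define
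$$\bar x_i=\sum_t\tilde x_{it}P^t,\qquad\bar y_i=\sum_t\tilde y_{it}P^{b-1-t}.$$
Then $\langle\bar x,\bar y\rangle=\sum_{l=0}^{2b-2}c_lP^l$, with integers $|c_l|\le dL^2$ and $c_{b-1}=\tilde x^\top\tilde y$.

Balanced base-$P$ expansions are unique. The rounded gate therefore equals $\chi(\langle\bar x,\bar y\rangle)$ for some $\chi:\mathbb Z\to[0,1]$.

For each integer $z$ with $|z|<P^{2b}/2$, use a head with score
$$-\lambda(\langle\bar x,\bar y\rangle-z)^2=\big\langle-\lambda(\bar x,-z)^{\otimes2},(\bar y,1)^{\otimes2}\big\rangle,\qquad\lambda=\log(8/\epsilon).$$
Its dimension is $(r+1)^2\le m$. Give context tokens the value $1$, and give slot $0$ score $\log T$ and value $0$. The output $A_z$ lies in $[0,1/2]$ and satisfies
$$\frac{A_z}{1-A_z}=\frac1T\sum_je^{-\lambda(\langle\bar x,\bar y_j\rangle-z)^2}.$$

Let $F=\sum_z\chi(z)A_z/(1-A_z)$, with arguments clipped to $[0,1/2]$. This readout is $4$-Lipschitz. Its error beyond rounding is at most $\sum_{l\ne0}e^{-\lambda l^2}\le\epsilon/2$. The size is at most $\lambda P^{4b}$, which proves (3). ∎

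*The case $\beta=d$.* Bounds (2) and (3) give
$$c_\epsilon d^{\,cd/\sqrt m-2}\le\sup_T\Lambda^*\le(d/\epsilon)^{C(1+d/\sqrt m)}.$$
It remains to show that $\sup_T\Lambda^*\ge d^c$ for large $d$. Multiplying suitable powers of the two lower bounds then gives $d^{\Omega(1+d/\sqrt m)}$.

We bound $\kappa^{(1)}_{hj}$ without using the rank. Suppose that $\Lambda^2\le d$, and write $s=\langle q_h,k_{hj}\rangle$. Expanding the exponential writes $e^s$ as an inner product of Hilbert space vectors of norm at most $e^{\Lambda^2/2}$. Also $e^{-M_{hj}}\le e^{\Lambda^2}$. The computation in Step 3 of Lemma 1, with (9), then gives
$$\mathbb E[\kappa^{(1)}_{hj}\mid\mathcal X_0]\le C_\eta d^2e^{2d}d^{-d/4}.$$
Using this in place of (11) and letting $T\to\infty$, the proof of (2) yields $\eta\le C_\eta d^4e^{2d}d^{-d/4}$. This is false for large $d$, so $\sup_T\Lambda^*\ge\sqrt d$. ∎

### B.5 Proof of Theorem 3

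Keep the notation of Appendix B.4, and let $N=\lceil\log(1/\delta)\rceil$. By (11), fix $x\in\mathcal X_0$ with
$$\sum_{h\le H}\ \sum_{j\le H+1}\ \sum_{i\le N}\kappa_{hj}^{(i)}(x)\le C_\eta N^2d\beta\Lambda^4\delta.$$
Fill the positions after $H+1$ with zeros. Among the first $H+1$ positions, plant competitors as before with $n_0=1$. One position $j$ remains free. Let $y$ denote its token.

Head $h$ outputs $A_h^0+p_h(y)(v_{hj}(y)-A_h^0)$, where $A_h^0$ does not depend on $y$ and $\|A_h^0\|\le\Lambda$. Put $z=e^{-S_{hj}(x,y)}\in(0,1]$. Because of the competitor, $p_h=c_hz/(1+c_hz)$ for a constant $c_h\le2$. With $\rho=c_h/(1+c_h)\le2/3$,
$$p_h=\rho z\sum_{l\ge0}\rho^l(1-z)^l.$$
Keeping the terms with $l<N$ incurs error at most $2(2/3)^N$. The resulting polynomial involves only $z,\dots,z^N$, and its coefficients have absolute sum at most $2(4/3)^N$.

Moreover, $\|\mathsf D_x[z^i(v_{hj}-A_h^0)]\|\le2\Lambda\kappa^{(i)}_{hj}(x)$. The readout is affine with $\|o_h\|\le\Lambda$, so
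$$|\mathsf D_x[f]|\le C\Lambda^3(2/3)^N+C_\eta(4/3)^NN^2d\beta\Lambda^6\delta\le C_\eta d\beta\Lambda^6\delta^{1/3}.$$
On the other hand, Lemma 1(a) and $\mathcal R_\infty(f)\le\epsilon/T$ give
$$\mathsf D_x[f]\ge(1-2\eta-2\epsilon)/T=2\eta/T.$$
Solving for $\Lambda$ completes the proof. ∎

## References

[1] P. Akbarian, H. Nguyen, X. Han and N. Ho. Quadratic gating mixture of experts: statistical insights into self-attention. arXiv:2410.11222.

[2] N. Amsel, G. Yehudai and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153.

[3] K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.

[4] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probability Theory and Related Fields, 2020.

[5] D. Hsu and M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243.

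[6] Z. Hunter, A. Milojević, B. Sudakov and I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510.

[7] S. Lovett. Communication is bounded by root of rank. Journal of the ACM, 2016.

[8] H. Nguyen, N. Ho and A. Rinaldo. Sigmoid gating is more sample efficient than softmax gating in mixture of experts. NeurIPS, 2024.

[9] V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427.

[10] S. Parkinson, G. Ongie, R. Willett, O. Shamir and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. COLT, 2024.

[11] R. Rajaraman, R. Sundaram and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.

[12] J. Ramapuram et al. Theory, analysis, and best practices for sigmoid self-attention. ICLR, 2025.

[13] Y. Ran-Milo. Attention sinks are provably necessary in softmax transformers: evidence from trigger-conditional tasks. arXiv:2603.11487.

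[14] T. Rothvoss. A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366.

[15] C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.

[16] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

[18] F. Yan, H. Nguyen, P. Akbarian, N. Ho and A. Rinaldo. Sigmoid self-attention has lower sample complexity than softmax self-attention: a mixture-of-experts perspective. arXiv:2502.00281.

[19] G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

[20] S. Zucker, F. Lu and I. Seroussi. Statistical limits in learning multi-head attention interactions. arXiv:2612.02751.
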